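# Mean estimation of box-truncated mixtures of two Gaussians: Global convergence of EM in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurements are commonly recorded only when each coordinate lies in a prescribed range. We study the Expectation-Maximization (EM) algorithm and its gradient variant for a balanced mixture of two $d$-dimensional Gaussians truncated to such a box. For $d>1$, published guarantees of global convergence require a rotation invariant truncation. We prove that for every box centered at the origin, in every dimension and at every separation, the only fixed points are the true means and the origin. Both algorithms therefore succeed from almost every starting point. When the separation is of constant order and the widths are bounded below, the randomly initialized gradient variant reaches accuracy $\epsilon$ with $O(\log(d/\epsilon))$ iterations and $\tilde O(d/\epsilon^2)$ samples. These bounds do not involve the measure of the box, which may be exponentially small in $d$. Centering cannot be dropped: translating a cube can create exponentially many spurious local maxima of the likelihood.

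## 1 Introduction

Instruments saturate and studies discard values outside a fixed range, so multivariate data are often seen only inside a box. McLachlan and Jones [11] and Lee and Scott [9] adapted EM to Gaussian mixtures under this kind of truncation, without guarantees of convergence to the true parameters.

In the absence of truncation, EM converges globally for two balanced Gaussians [19, 5], with nearly optimal sample complexity from a random start [18]; see [1] for the local theory. It can fail with three components [8]. Related global results cover rotation invariant log-concave components [14], Gaussian models with one latent variable [3], and univariate mixtures with free weights [2]. Under truncation, a single Gaussian can be learned by convex optimization [4], and censored univariate mixtures can be learned by methods other than EM [16].

The closest work is that of Nagarajan and Panageas [12]. They proved that truncated EM converges globally when $d=1$ or when the truncation is rotation invariant. For other sets of measure $\alpha$ they obtained local convergence at rate $1-\Omega(\alpha^6)$, and they exhibited a rectangle with a spurious fixed point. Nagarajan, Panageas, Vaidya and Yu [13] introduced Gradient-Truncated EM and analyzed its population version for $d=1$. Their experiments on centered and off-center rectangles converged to the true means. They suggested that the spurious fixed points might be strict saddles, and they asked for a characterization of these points for sets of interest and for a finite sample analysis.

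**Technical Challenges for Boxes.** Rotation invariance forces a fixed point to be parallel to the true mean, which leaves a problem in one variable. For a box we face $d$ coupled transcendental equations. Comparison with the untruncated problem loses powers of $1/\alpha$, and $\alpha$ is exponentially small already for $[-2,2]^d$.

**Our results and techniques.** Let the components be $\mathcal N(\pm\mu,I)$ with $\mu\neq0$. A *centered box* is a set $\prod_k[-L_k,L_k]$ with $L_k\in(0,\infty]$.

**Theorem 1.1** (Informal Statement). *For every centered box, the fixed points of Truncated EM and Gradient-Truncated EM are exactly $\mu,-\mu,0$. Both population algorithms converge to $\pm\mu$ from almost every starting point.*

**Theorem 1.2** (Informal Statement). *If $L_k\ge\ell$ for all $k$ and $1/B\le\|\mu\|\le B$, then Gradient-Truncated EM, started at a small random vector, finds $\pm\mu$ within $\epsilon$ with probability $0.99$. It uses $O(\log(d/\epsilon))$ iterations and $\tilde O(d/\epsilon^2)$ samples, with constants depending only on $\ell$ and $B$.*

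**Theorem 1.3** (Informal Statement). *For even $d$, every cube has a translate for which, with a suitable $\mu$, the likelihood has at least $\binom d{d/2}$ spurious local maxima. They attract both algorithms.*

Thus the suggestion of [13] holds in a stronger form for centered boxes, and it fails for general boxes already in the plane.

The proof is a maximum principle for the ratios $r_k=\mu_k/\lambda_k$ at a fixed point $\lambda$. A covariance inequality shows that the ratios share a sign. Efron's monotonicity theorem [6] then bounds the combined effect of all other coordinates on a given one in terms of $r_{\min}$ and $r_{\max}$. Writing a truncated Gaussian as a mixture of uniform laws reduces each equation to an elementary inequality in two scalars. We conclude that the equation at one of the two extreme coordinates fails unless every ratio equals one. A stable form of this argument gives a dimension-free lower bound on the gradient.

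## 2 Background

### 2.1 Truncated Mixture Model

Samples are drawn from $\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$ conditioned on a known set $S$. We write $\mathbb E_{\mu,S}$ for this expectation and $\alpha$ for the mass of $S$. A known covariance $\Sigma$ is handled by whitening. Our results thus cover centered axis-parallel boxes for diagonal $\Sigma$, and centered slabs for arbitrary $\Sigma$.

Up to a constant, the population negative log-likelihood is $f=F-G$, where
$$F(\lambda)=\log\frac{\int_S\cosh(\lambda^Tx)e^{-\|x\|^2/2}dx}{\int_Se^{-\|x\|^2/2}dx},\qquad G(\lambda)=\mathbb E_{\mu,S}\log\cosh(\lambda^Tx).$$
Both $F$ and $G$ have positive definite Hessians, $f(0)=0$, and $\pm\mu$ minimize $f$. The update rules of [12] and [13] are
$$\nabla F(\lambda^{t+1})=\nabla G(\lambda^t),\tag{Truncated EM}$$
$$\lambda^{t+1}=\lambda^t-\eta\nabla f(\lambda^t).\tag{Gradient-Truncated EM}$$
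The fixed points of either rule are the zeros of $\nabla f$.

Until Section 5, $S$ is a centered box. Let $\nu_k$ be the standard Gaussian conditioned on $[-L_k,L_k]$, and set $\Lambda_k(\xi)=\log\int e^{\xi x}d\nu_k$. The tilted law $\nu_k^\xi\propto e^{\xi x}\nu_k$ has mean $m_k(\xi)=\Lambda_k'(\xi)$ and variance $\Lambda_k''(\xi)$. The function $m_k$ is an odd increasing bijection onto $(-L_k,L_k)$.

Let $y$ have independent coordinates $y_k\sim\nu_k^{\mu_k}$. A sample is distributed as $y$ times an independent uniform sign. Put
$$s_k=\lambda_ky_k,\qquad u=\sum_ks_k,\qquad R_k=u-s_k.$$
Then
$$f(\lambda)=\sum_k\Lambda_k(\lambda_k)-\mathbb E\log\cosh u,\qquad \partial_kf(\lambda)=m_k(\lambda_k)-\mathbb E[y_k\tanh u].\tag{2.1}$$

### 2.2 Tools from probability and dynamical systems

We use Chebyshev's association inequality: two nondecreasing functions of the same real random variable have nonnegative covariance. We also use that convolutions of log-concave densities are log-concave, as are their distribution and survival functions [15].

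**Theorem 2.1** (Efron [6]). *Let $X_1,\dots,X_n$ be independent with log-concave densities, and let $\varphi\ge0$ be nondecreasing in each argument. Then $\mathbb E[\varphi(X)\mid\sum_iX_i=z]$ is nondecreasing in $z$.*

**Theorem 2.2** (Theorem 2 in [10]). *Consider a $C^1$ map of $\mathbb R^d$ whose Jacobian is everywhere invertible. The points whose iterates converge to a fixed point with Jacobian of spectral radius greater than one form a null set.*

The next lemma is a case of the GHS inequality. We prove it with the duplicate variables used in [7].

**Lemma 2.3.** *For all $\xi$, $\ 0<\Lambda_k''(\xi)\le\Lambda_k''(0)\le1$.*

*Proof.* Let $A$ and $D$ be the half-sum and half-difference of two independent draws from $\nu_k^\xi$. Then $\Lambda_k''(\xi)=2\mathbb ED^2$, and $(A,D)$ has density proportional to $e^{2\xi A-A^2-D^2}$ on $|A|+|D|\le L_k$. So $\mathbb E[D^2\mid A]$ is a nonincreasing function of $|A|$ that does not depend on $\xi$. Passing from $0$ to $\xi$ reweights $|A|$ by $\cosh(2\xi A)$, and association gives $\Lambda_k''(\xi)\le\Lambda_k''(0)$. Association for $x^2$ and $\mathbf 1\{|x|>L_k\}$ gives $\Lambda_k''(0)\le1$. □

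In particular $|m_k(\xi)|\le|\xi|$, the variables $y_k-\mathbb Ey_k$ are 1-subgaussian, and
$$-(1+\|\mu\|^2)I\preceq\nabla^2f\preceq I.\tag{2.2}$$

## 3 Fixed Points of Gradient-Truncated EM

### 3.1 Signs

**Lemma 3.1.** *Let $\lambda_k\ne0$ and $\sigma=|\lambda_k|\sqrt{\Lambda_k''(0)}$. Then*
$$0\le\operatorname{Cov}(s_k,\tanh u)\le\sigma\tanh\sigma<\lambda_km_k(\lambda_k).$$

*Proof.* Since $R_k$ is independent of $s_k$, we may treat it as a constant. The first inequality is association.

The function $\sqrt z\tanh\sqrt z=\sum_{n\ge0}2z/(z+(n+\frac12)^2\pi^2)$ is concave, increasing and zero at zero. Its tangent at $\sigma^2$ gives $a,b\ge0$ with $x\tanh x\le ax^2+b$ for all $x$, and equality at $x=\sigma$. Let $z=\mathbb Es_k+R_k$. For $x,x'>0$ and $D=(x+x')/2$,
$$\tanh(z+x)-\tanh(z-x')\le2\tanh D\le2aD+\frac{2b}D\le\Big(ax+\frac bx\Big)+\Big(ax'+\frac b{x'}\Big).$$
Hence some number $\gamma$ satisfies
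$$\tanh(z+x)-ax-b/x\le\gamma\le\tanh(z-x')+ax'+b/x'\qquad\text{for all }x,x'>0.$$
This says that $x(\tanh(z+x)-\gamma)\le ax^2+b$ for every real $x$. Substitute $x=s_k-\mathbb Es_k$ and take expectations. Lemma 2.3 gives $\operatorname{Var}s_k\le\sigma^2$, and the second inequality follows.

For the third, let $s=\lambda_kx$ with $x\sim\nu_k$, so that $\lambda_km_k(\lambda_k)=\mathbb E[s\sinh s]/\mathbb E\cosh s$. Define $\sigma'>0$ by $\cosh\sigma'=\mathbb E\cosh s$. Strict convexity of $\cosh\sqrt z$ gives $\sigma'>\sigma$. Also, $s\sinh s$ is a convex function of $\cosh s$, because the derivative $1+s\coth s$ increases with $|s|$. By Jensen's inequality, $\lambda_km_k(\lambda_k)\ge\sigma'\tanh\sigma'>\sigma\tanh\sigma$. □

With $\theta=\mathbb E\tanh u$, equation (2.1) becomes
$$\partial_kf=b_k\lambda_k-\theta\,m_k(\mu_k),\qquad b_k=\frac{\lambda_km_k(\lambda_k)-\operatorname{Cov}(s_k,\tanh u)}{\lambda_k^2}\in(0,1],\tag{3.1}$$
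where we set $b_k=1$ if $\lambda_k=0$. Thus every fixed point satisfies $\operatorname{sgn}\lambda_k=\operatorname{sgn}(\theta\mu_k)$ for all $k$.

### 3.2 Reduction to two scalars

From here through Lemma 3.7, assume that $\lambda\neq0$ and $\operatorname{sgn}\lambda_k=\operatorname{sgn}\mu_k$ for all $k$. Discard the coordinates where both vanish, and define
$$r_k=\mu_k/\lambda_k>0,\qquad \Gamma_k=-\lambda_k\partial_kf=\mathbb E[s_k\tanh u]-\lambda_km_k(\lambda_k).$$
The density of $s_k$ is proportional to $\pi_k(s)e^{r_ks}$, where $\pi_k$ is an even log-concave density. The number $\lambda_km_k(\lambda_k)$ is the mean of the density proportional to $\pi_k(s)e^s$.

For $p>0$ and $q\ge0$, write $P=\tanh p$, $P_r=\tanh(rp)$, $Q=\tanh q$, and
$$g(p)=\frac{2p}{\sinh2p}=\frac{p(1-P^2)}P,\qquad h(p)=\frac{1-g(p)}P=\frac d{dp}(p\coth p),$$
$$\omega(p,q)=\frac{(1-P^2)Q^2}{1-P^2Q^2}=\frac{\sinh^2q}{\cosh^2p+\sinh^2q}.$$
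The addition formula gives
$$\frac{\tanh(p+q)+\tanh(p-q)}2=P(1-\omega),\qquad Q\,\frac{\tanh(p+q)-\tanh(p-q)}2=\omega.\tag{3.2}$$

When we consider coordinate $k$, expectations are taken with the independent variables $p=|s_k|$ and $q=|R_k|$. Define $\kappa=\kappa(q)$ by
$$\mathbb E[\operatorname{sgn}R_k\mid |R_k|=q]=\kappa Q.$$
If only one coordinate remains, then $q=\omega=0$, and all terms containing $\omega$ are read as zero.

**Lemma 3.2.** $\tanh(r_{\min}q)\le\kappa Q\le\tanh(r_{\max}q)$.

*Proof.* Let $\pi$ be the convolution of the $\pi_l$ for $l\ne k$, which is even. Let $\mathbb E_0$ refer to their product law. For any $r$, the density $\varphi$ of $R_k$ satisfies
$$\varphi(z)\propto\pi(z)e^{rz}\,\mathbb E_0\Big[e^{\sum_{l\ne k}(r_l-r)s_l}\ \Big|\ \sum_{l\ne k}s_l=z\Big].$$
By Theorem 2.1, the last factor is nondecreasing in $z$ for $r=r_{\min}$. By the same theorem applied to the variables $-s_l$, it is nonincreasing for $r=r_{\max}$. Hence $e^{2r_{\min}q}\le\varphi(q)/\varphi(-q)\le e^{2r_{\max}q}$, which is the claim. □

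Define
$$\Phi(r,\kappa)=h(p)\Big(P-\frac{P_r}r\Big)+p\,\omega\,(P_r\kappa-P).$$
For $r>0$ and $\kappa\ge0$, this is nondecreasing in both arguments.

**Lemma 3.3.** *If $r_k\ge1$ then $\Gamma_k\ge\mathbb E\Phi(r_k,\kappa)$. If $r_k\le1$ then $\Gamma_k\le\mathbb E\Phi(r_k,\kappa)$.*

*Proof.* Write $r=r_k$. Given $p$ and $q$, the sign of $s_kR_k$ has mean $P_r\kappa Q$. So (3.2) gives
$$\mathbb E[s_k\tanh u]=\mathbb E[pP+p\,\omega(P_r\kappa-P)].\tag{3.3}$$

Since $\pi_k$ is even and unimodal, it has Khinchine's representation $\pi_k(s)=\int\mathbf 1\{|s|<l\}\varrho(dl)$ almost everywhere, for some positive measure $\varrho$. We can therefore generate $s_k$ in two steps. First draw $l$ from $\varrho_r\propto\sinh(rl)\varrho$. Then draw from the density proportional to $e^{rs}$ on $(-l,l)$.

For tilt $1$, the conditional mean given $l$ is the increasing function $M(l)=l\coth l-1$. Hence $\lambda_km_k(\lambda_k)=\int M\,d\varrho_1$. The ratio $\sinh(rl)/\sinh l$ increases in $l$ for $r>1$ and decreases for $r<1$. By association,
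$$(r-1)\Big(\int M\,d\varrho_r-\lambda_km_k(\lambda_k)\Big)\ge0,\tag{3.4}$$
and the second factor vanishes when $r=1$.

Given $l$, the variable $p$ has density $r\cosh(rp)/\sinh(rl)$ on $(0,l)$. Integrating the derivative of $M(p)\sinh(rp)$ over this interval yields $M(l)=\mathbb E[M(p)+h(p)P_r/r\mid l]$. Since $M(p)+h(p)P=pP$, we obtain
$$\int M\,d\varrho_r=\mathbb E\big[pP-h(p)(P-P_r/r)\big].$$
Subtract this from (3.3) and apply (3.4). □

### 3.3 Estimates for a single coordinate

For $r\ne1$, define $\kappa_r$ and $n_r$ by
$$\kappa_r=\frac{\tanh(q/r)}Q=1+n_r\Big(\frac1r-1\Big).$$
Substitution gives the identity on which the proof rests:
$$\Phi(r,\kappa_r)=\Big(P-\frac{P_r}r\Big)\big(h(p)-p\,\omega\,n_r\big)+(P_r-P)\,p\,\omega\,(1-n_r).\tag{3.5}$$
Both $P-P_r/r$ and $P_r-P$ have the strict sign of $r-1$. We now bound the other factors.

**Lemma 3.4.** *For $p,q>0$ the following hold.*

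*(a) $1-P^2\le g(p)\le1-\frac23P^2$. In particular $h(p)\ge\frac23P$.*

*(b) The function $h$ is increasing, and $p/h(p)\le\frac32+\frac{p^2}5$.*

*(c) $\psi(p):=3\tanh(p/3)/P-1\ge\frac8{27}P^2$.*

*(d) $0<n_r\le1-Q^2/(7\max(1,r))$.*

*(e) If $r\le3$, then $1.01\,p\,\omega\,n_r\le h(p)$.*

*Proof.* (a) We have $g=1-\sum_{n\ge1}2P^{2n}/(4n^2-1)$, and the coefficients sum to one.

(b) First, $h'=2(p\coth p-1)/\sinh^2p>0$. With $z=2p$, the bound reads $z(\cosh z-1)\le(3+z^2/10)(\sinh z-z)$. The coefficients of $z^3$ agree. For odd $n\ge5$, the coefficients of $z^n/n!$ satisfy $n\le3+n(n-1)/10$.

(c) Put $w=1+\frac43\sinh^2(p/3)$. The triple angle formulas give
$$\sinh^2p=\tfrac{27}4w^2(w-1),\qquad\psi(p)=2(w-1)/w.\tag{3.6}$$
So $P^2=\frac{27}8\psi\,w^3/\cosh^2p$. Finally, $w^3\le1+3w^2(w-1)\le\cosh^2p$.

(d) The number $n_r$ is the slope of the concave increasing function $z\mapsto\tanh(zq)/Q$ between $1$ and $1/r$. It is therefore positive and nondecreasing in $r$. For $r\le3$ we get $n_r\le n_3=1-\psi(q)/2$. For $r>3$ we get $1-n_r\ge(r\kappa_r-1)/r\ge\psi(q)/r$, because $r\tanh(q/r)$ increases with $r$. Now apply (c).

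(e) Use (3.6) at $q$, with $w=1+\frac43\sinh^2(q/3)$, so that $n_r\le n_3=1/w$. Let $z_0=\frac32+\frac{p^2}5$ and $z=1.01z_0$. By (b), it suffices to show $z\omega\le w$, that is,
$$\tfrac{27}4w(w-1)(z-w)\le\cosh^2p.$$
Only $1\le w\le z$ needs checking. Since $z-1\le1.03(z_0-1)$, the left side is then at most
$$\tfrac{27}{16}z(z-1)^2\le1.08\cdot\tfrac{27}{16}z_0(z_0-1)^2=1.08\cdot\tfrac{81}{128}\Big(1+\tfrac{14}{15}p^2+\tfrac4{15}p^4+\tfrac8{375}p^6\Big).$$
This is less than $1+p^2+\frac13p^4+\frac2{45}p^6\le\cosh^2p$. □

Part (e) handles ratios up to $3$. The next two lemmas handle larger ones. The first shows that a very small ratio at a fixed point forces $u$ to be small. The second shows that (e) then holds on average for every $r$.

**Lemma 3.5.** *If $r_j\le\frac13$, then $\Gamma_j\le-\frac4{45}\,\mathbb E[P^2]\,\big(\mathbb E\tanh^2u-\frac25\big)$, where $P=\tanh|s_j|$.*

*Proof.* Put $\psi=\psi(p)$, $X=(1+\psi)/3=\tanh(p/3)/P$ and $J=g(p)/(1-P^2Q^2)$. Since $0\le\kappa\le1/Q$, monotonicity of $\Phi$ and Lemma 3.4(a) give
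$$\Phi(r_j,\kappa)\le-P^2\big[\tfrac23\psi+JQ(Q-X)\big].$$
We claim that
$$\tfrac13\psi+JQ(Q-X)\ge\tfrac4{45}\big(Q^2-\tfrac25\big).\tag{3.7}$$

If $Q\le X$, then $J\le g(p)\cosh^2(p/3)\le1$, because $1/g(p)\ge\cosh p$. The left side of (3.7) is then at least $Q^2-Q/3$. The claim follows because $\frac{41}{45}Q^2-\frac13Q+\frac8{225}$ has negative discriminant.

Now let $Q>X$. The right side of (3.7) is at most $\frac4{75}$, so the claim is immediate if $Q^2\le\frac25$ or $\psi\ge\frac4{25}$. Otherwise $Q>0.63$ and $X<0.39$, and Lemma 3.4(a,c) gives $J\ge1-P^2\ge0.46$. Hence $JQ(Q-X)\ge0.46\cdot0.63\cdot0.24>\frac4{75}$. This proves (3.7).

Combining (3.7) with Lemmas 3.3 and 3.4(c), and then using independence and $\mathbb EP^4\ge(\mathbb EP^2)^2$, we get
$$\Gamma_j\le-\tfrac4{45}\mathbb E\big[P^2(\tfrac{10}9P^2+Q^2-\tfrac25)\big]\le-\tfrac4{45}\mathbb E[P^2]\big(\tfrac{10}9\mathbb EP^2+\mathbb EQ^2-\tfrac25\big).$$

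It remains to show that $\mathbb E\tanh^2u\le\frac{10}9\mathbb EP^2+\mathbb EQ^2$. With $\zeta=\operatorname{sgn}(s_jR_j)$,
$$\operatorname{sech}^2u=\frac{(1-P^2)(1-Q^2)}{(1+\zeta PQ)^2}\ge(1-P^2)(1-Q^2)(1-2\zeta PQ).$$
Here $\mathbb E[\zeta\mid p,q]\le p/3$ and $p(1-P^2)\le P$. Therefore
$$\mathbb E[\tanh^2u\mid p,q]\le Q^2+P^2(1-Q^2)(1+\tfrac23Q)\le Q^2+\tfrac{10}9P^2.\qquad\square$$

**Lemma 3.6.** *If $r_i\ge1$ and $\mathbb E\tanh^2u\le0.401$, then $1.01\,p\,\mathbb E\,\omega(p,|R_i|)\le h(p)$ for every fixed $p>0$.*

*Proof.* Let $W$ be the sum of $R_i$ and an independent variable with density $\frac12\operatorname{sech}^2$. Its density $\varphi(z)=\frac12\mathbb E\operatorname{sech}^2(z-R_i)$ is log-concave. Since $\kappa\ge0$ and $\varphi'(0)=\mathbb E[\tanh R_i\operatorname{sech}^2R_i]$, the number $a=\varphi'(0)/\varphi(0)$ lies in $[0,2]$. Thus $|r_i-a|\le r_i$, and
$$\tfrac12\mathbb E\operatorname{sech}^2u=\mathbb E\varphi(-s_i)\le\varphi(0)\,\mathbb Ee^{-as_i}=\varphi(0)\,e^{\Lambda_i((r_i-a)\lambda_i)-\Lambda_i(r_i\lambda_i)}\le\varphi(0).$$
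Hence $\varphi(0)\ge0.599/2$, or equivalently $\mathbb EQ^2\le0.401$.

For $p\le2$, the claim follows from $\omega\le Q^2$ and $h(p)/p\ge1/2.3$.

Let $p>2$. By (3.2), $\Pr(|W|\le p)=P(1-\mathbb E\omega)$, so $\mathbb E\omega\le\Pr(|W|>p)$. Put $a_\pm=\Pr(\pm W>0)=(1\pm\mathbb E\tanh R_i)/2$, so that $a_+^2+a_-^2\le1.401/2$. Log-concavity of the two tails gives
$$\Pr(\pm W>p)\le a_\pm e^{-\varphi(0)p/a_\pm}\le\frac{a_\pm^2}{e\,\varphi(0)\,p}.$$
Using Lemma 3.4(b), we conclude that
$$1.01\,p\,\mathbb E\omega\le\frac{1.01\cdot1.401}{0.599\,e}<0.8691<\frac2{2.3}\le h(2)\le h(p).\qquad\square$$

### 3.4 The maximum principle

**Lemma 3.7.** *Suppose $\Delta=\max_l|\log r_l|>0$. Then some coordinate $k$ satisfies either $|\Gamma_k|\ge10^{-5}\,\mathbb EP^2$, or*
$$|\Gamma_k|\ge\mathbb E\left[\frac{P\,|P-P_r/r|}{152}+\frac{p\,\omega\,Q^2\,|P_r-P|}{7\max(1,r)}\right]\tag{3.8}$$
*for a number $r$ with $\min(\Delta,\log3)\le|\log r|\le\Delta$. In particular $\Gamma_k\ne0$.*

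*Proof.* Let $r_j=r_{\min}$ and $r_i=r_{\max}$. We use that $h-h/1.01\ge P/152$, by Lemma 3.4(a).

*Case 1: $r_{\min}r_{\max}\le1$.* Take $k=j$ and $r=r_{\min}=e^{-\Delta}$. Lemma 3.2 gives $\kappa\le\kappa_r$, so Lemma 3.3 gives $\Gamma_j\le\mathbb E\Phi(r,\kappa_r)$. Now (3.5) and Lemma 3.4(d,e) yield (3.8).

*Case 2: $r_{\min}r_{\max}>1$ and $r_{\min}\ge\frac13$.* Here $r_{\max}=e^\Delta$. Take $k=i$ and $r=\min(r_{\max},3)$. Since $r_{\min}\ge1/r$, we have $\kappa\ge\kappa_r$, and so $\Gamma_i\ge\mathbb E\Phi(r,\kappa_r)$. We conclude as in Case 1.

*Case 3: $r_{\min}r_{\max}>1$ and $r_{\min}<\frac13$.* If $\mathbb E\tanh^2u>0.401$, Lemma 3.5 gives the first alternative with $k=j$. Otherwise take $k=i$ and $r=r_{\max}=e^\Delta$. Again $\Gamma_i\ge\mathbb E\Phi(r,\kappa_r)$. Average (3.5) over $q$ for fixed $p$. Lemmas 3.4(d) and 3.6 then yield (3.8). □

**Theorem 3.8.** *For every $d$, every $\mu$ and every centered box, $\nabla f(\lambda)=0$ if and only if $\lambda\in\{\mu,-\mu,0\}$.*

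*Proof.* The three points are stationary because $f$ is even and is minimized at $\pm\mu$. Conversely, let $\lambda\ne0$ be stationary. By (3.1), $\theta\ne0$. Replacing $\lambda$ by $-\lambda$ if necessary, we may assume $\theta>0$. Then (3.1) gives $\operatorname{sgn}\lambda_k=\operatorname{sgn}\mu_k$ for all $k$. Every $\Gamma_k$ vanishes, so Lemma 3.7 forces $\Delta=0$, that is, $\lambda=\mu$. □

## 4 Convergence of Gradient-Truncated EM

### 4.1 The population algorithms

Since $\cosh z-z^2/2$ increases with $|z|$, association gives
$$\mathbb Ey_k^2-\Lambda_k''(0)=e^{-\Lambda_k(\mu_k)}\operatorname{Cov}_{\nu_k}(x^2,\cosh\mu_kx)\ge\tfrac12\mu_k^2e^{-\mu_k^2/2}\operatorname{Var}_{\nu_k}(x^2).\tag{4.1}$$
The left side equals $-\partial_k^2f(0)$. So $\nabla^2f(0)$ has a negative eigenvalue whenever $\mu\ne0$.

**Theorem 4.1.** *Let $S$ be a centered box and $\mu\ne0$. From Lebesgue almost every starting point, Truncated EM converges to $\mu$ or $-\mu$. The same holds for Gradient-Truncated EM with any $\eta\in(0,1)$.*

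*Proof.* We have $f(\lambda)\ge\sum_k(\Lambda_k(\lambda_k)-|\lambda_k|\,\mathbb E|y_k|)$, and $\Lambda_k(\xi)/|\xi|\to L_k>\mathbb E|y_k|$ as $|\xi|\to\infty$. So the sublevel sets of $f$ are compact. The EM update $\lambda_k\mapsto m_k^{-1}(\mathbb E[y_k\tanh u])$ is well defined and smooth.

By convexity of $G$, an EM step from $\lambda$ to $\lambda'$ decreases $f$ by at least $F(\lambda)-F(\lambda')-\nabla F(\lambda')^T(\lambda-\lambda')$. On a bounded set, this is at least a constant times $\|\lambda-\lambda'\|^2$. By (2.2), a gradient step gives a decrease of the same form. In both cases the steps tend to zero and every limit point is a fixed point. There are only three fixed points, so the iterates converge.

The Jacobians of the two maps are products of invertible matrices: $\nabla^2F(\lambda')^{-1}\nabla^2G(\lambda)$ and $I-\eta\nabla^2f(\lambda)$. At the origin each has an eigenvalue greater than one, by (4.1). Theorem 2.2 finishes the proof. □

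### 4.2 A dimension-free bound on the gradient

For the rest of this section, assume that $L_k\ge\ell$ for all $k$ and $1/B\le\|\mu\|\le B$, where $0<\ell\le1\le B$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\ell$, $B$ and, in the next lemma, $K$.

For tilts $\xi$ in a bounded interval, the density of $\nu_k^\xi$ is at least $c$ on $[-\ell,\ell]$, and each fixed moment is at most $C$. On such an interval, therefore, $\Lambda_k''\ge c$ and $|\Lambda_k'''|,|\Lambda_k''''|\le C$. Also, $v^Ty$ has subgaussian norm at most $C$ for every unit vector $v$.

**Lemma 4.2.** *If $1/K\le\|\lambda\|\le K$, then $\|\nabla f(\lambda)\|\ge c\min_\pm\|\lambda\pm\mu\|$.*

*Proof.* The difficulty is that a small gradient does not control the ratios of very small coordinates. We deal with this by moving $\mu$ slightly.

*Step 1: $b_k\ge c$.* For any true mean of norm at most $B+1$, we have $\mathbb Eu^2\ge c$ and $\mathbb Eu^4\le C$. The Paley–Zygmund inequality gives
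$$\mathbb E\tanh^2u\ge\mathbb E\tanh^4u\ge c.\tag{4.2}$$
Let $\lambda_k\ne0$ and let $y_k'$ be an independent copy of $y_k$. Then
$$b_k=\frac{m_k(\lambda_k)}{\lambda_k}-\frac12\mathbb E\Big[(y_k-y_k')^2\int_0^1\operatorname{sech}^2\big(R_k+\lambda_k(zy_k+(1-z)y_k')\big)dz\Big].\tag{4.3}$$
Since $\operatorname{sech}^2$ is Lipschitz, Lemma 2.3 gives
$$b_k\ge\Lambda_k''(0)-\Lambda_k''(\mu_k)\,\mathbb E\operatorname{sech}^2u-C|\lambda_k|\ge\Lambda_k''(0)\,\mathbb E\tanh^2u-C|\lambda_k|.$$
This is at least $c$ when $|\lambda_k|$ is below a small constant $c_1$. For the other coordinates, Lemma 3.1 bounds $b_k$ below by a positive continuous function of $(|\lambda_k|,L_k)$ on the compact set $[c_1,K]\times[\ell,\infty]$.

*Step 2: moving $\mu$.* Let $\gamma=\|\nabla f(\lambda)\|$. We may assume that $\gamma$ is below a small constant, since otherwise the claim is trivial. By (3.1) and Step 1, $|\theta|B\ge c\|\lambda\|-\gamma$. After a change of sign of $\lambda$, we thus have $\theta\ge c$. Define $\tilde\mu$ by
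$$m_k(\tilde\mu_k)=b_k\lambda_k/\theta=m_k(\mu_k)+\partial_kf/\theta.$$
Since $m_k'\ge c$ on $[-B-1,B+1]$, this is possible, and $\|\tilde\mu-\mu\|\le C\gamma\le1$. The coordinates of $\tilde\mu$ and $\lambda$ have the same signs. The ratios $r_k=\tilde\mu_k/\lambda_k$ of the nonzero coordinates lie in $[c,C]$.

For fixed $\lambda$, both $\theta$ and $b_k$ are $C$-Lipschitz functions of the true mean. Indeed, by (4.3), a derivative in a unit direction is the covariance of a variable with second moment at most $C$ and a score with variance at most $2$. Let tildes denote quantities computed with true mean $\tilde\mu$. Then (3.1) gives
$$|\tilde\Gamma_k|=\lambda_k^2\,\big|\tilde b_k-b_k\tilde\theta/\theta\big|\le C\gamma\lambda_k^2\qquad\text{for all }k.\tag{4.4}$$

*Step 3: the maximum principle.* Suppose $\Delta=\max_l|\log r_l|>0$, and apply Lemma 3.7 with true mean $\tilde\mu$. Note that $\Delta\le C$. For the resulting coordinate $k$, the event $\ell/2\le|y_k|\le\ell$ has probability at least $c$. On this event $c|\lambda_k|\le p\le K$, and
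$$\omega\ge cQ^2,\qquad|P_r-P|\ge c\Delta p,\qquad|P-P_r/r|\ge c\Delta p^3.$$
The last bound follows from $-\partial_r(P_r/r)=P_r(1-g(rp))/r^2\ge\frac23P_r^3/r^2$. So (3.8) gives
$$|\tilde\Gamma_k|\ge c\Delta\lambda_k^2(\lambda_k^2+\mathbb EQ^4)\ge c\Delta\lambda_k^2,$$
where the second step uses $|\tanh u|\le P+Q$ and (4.2). The first alternative of Lemma 3.7 gives the same bound directly.

By (4.4), $\Delta\le C\gamma$. Hence $\|\lambda-\tilde\mu\|\le C\gamma$, and so $\|\lambda-\mu\|\le C\gamma$. □

### 4.3 Finite samples and random initialization

As in [1], each iteration uses fresh samples $x^{(1)},\dots,x^{(n)}$. With $\eta=\frac12$, the rule is
$$\lambda_k^{t+1}=\lambda_k^t-\frac12\Big(m_k(\lambda_k^t)-\frac1n\sum_{i=1}^nx_k^{(i)}\tanh\big((\lambda^t)^Tx^{(i)}\big)\Big).\tag{4.5}$$
Here $m_k$ is the usual closed-form mean of a truncated normal. We start near the origin, where the iteration acts as a power method, an idea used in [5, 18].

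**Theorem 4.3.** *There are $\beta,C>0$, depending only on $\ell$ and $B$, with the following property. Let $\epsilon,\delta\in(0,1)$, and let $\lambda^0$ be uniform on the sphere of radius $\tau=\beta\delta/\sqrt d$. If*
$$T\ge C\log\frac{2d}{\delta\epsilon},\qquad n\ge Cd\,(\epsilon^{-2}+\delta^{-2})\log\frac{2T}\delta,$$
*then the rule (4.5) satisfies $\min_\pm\|\lambda^T\pm\mu\|\le\epsilon$ at iteration $T$ with probability at least $1-\delta$.*

*Proof.* We first record two facts about $f$.

*The set $\{f\le0\}$ lies in a ball of radius $C$.* For a small constant $c_2$, we have $\mathbb E|y_k|\le\min(L_k-3c_2,B+1)$. The interval $[\mathbb E|y_k|+2c_2,\mathbb E|y_k|+3c_2]$ then has $\nu_k$-mass at least $c$. So there is a constant $C_2$ such that $\Lambda_k(\xi)\ge(\mathbb E|y_k|+c_2)|\xi|$ for $|\xi|>C_2$, while $\Lambda_k(\xi)\ge c\xi^2$ for $|\xi|\le C_2$. Split $\lambda=\lambda'+\lambda''$ into its coordinates of these two kinds. Then $f(\lambda)\ge c_2\|\lambda'\|_1+c\|\lambda''\|^2-C\|\lambda''\|$, which proves the claim.

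*The Hessian $H=\nabla^2f(0)$ has one eigenvalue at most $-4\chi$, for a constant $\chi\in(0,1)$, and all others in $[0,1]$.* Write $H=D-\bar m\bar m^T$, where $\bar m=\mathbb Ey$ and $D$ is diagonal with $D_{kk}=\Lambda_k''(0)-\Lambda_k''(\mu_k)\in[0,1]$. By (4.1), $D_{kk}\le(1-c)\bar m_k^2$. So $\bar m^TH\bar m\le-c\|\bar m\|^4$, and $\|\bar m\|\ge c$. Interlacing handles the other eigenvalues.

Let $v$ be a unit eigenvector for the negative eigenvalue. Taylor expansion of (2.1) gives
$$\|\nabla f(\lambda)-H\lambda\|\le C\|\lambda\|^3\qquad\text{for }\|\lambda\|\le1.\tag{4.6}$$

*The good event.* Write (4.5) as $\lambda^{t+1}=\lambda^t-\frac12(\nabla f(\lambda^t)-\zeta^t)$. Each unit linear functional of $x\tanh(\lambda^Tx)$ has subexponential norm at most $C\|\lambda\|$. Apply Bernstein's inequality conditionally on $\lambda^t$, along $v$ and over a $\frac12$-net of the sphere [17]. If the constant in the bound on $n$ is large enough in terms of $\beta$, then with probability at least $1-\delta/2$,
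$$\|\zeta^t\|\le\beta\epsilon\|\lambda^t\|,\qquad|v^T\zeta^t|\le\beta\delta\|\lambda^t\|/\sqrt d\qquad\text{for all }t<T.$$
Let $a_t=|v^T\lambda^t|$, and let $w_t$ be the norm of the part of $\lambda^t$ orthogonal to $v$. With probability at least $1-\delta/2$, we have $a_0\ge\tau\delta/(2\sqrt d)$. Assume both events. By (2.2),
$$f(\lambda^{t+1})\le f(\lambda^t)-\tfrac14\|\nabla f(\lambda^t)\|^2+\tfrac14\|\zeta^t\|^2.\tag{4.7}$$

*Leaving the origin.* We choose a small constant $a_*$, and afterwards a sufficiently small $\beta\le a_*$. We show by induction that, up to the first time $t_1$ with $a_{t_1}>a_*$, the number $a_t$ grows by a factor of at least $1+\chi$ per step, and
$$w_t\le\tau(a_t/a_0)^{1/3}+a_t.$$
This holds at $t=0$. If it holds at $t<t_1$, then
$$\|\lambda^t\|^3\le(8\beta^2+32a_*^2)\,a_t,\qquad\|\lambda^t\|\le4\sqrt d\,a_t/\delta.$$
For small $a_*$ and $\beta$, both the remainder in (4.6) and $|v^T\zeta^t|$ are therefore at most $\chi a_t/2$. It follows that $(1+\chi)a_t\le a_{t+1}\le Ca_t$ and
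$$w_{t+1}\le(1+\beta)\,\tau(a_t/a_0)^{1/3}+(1+\chi/2+2\beta)\,a_t.$$
This closes the induction once $(1+\beta)^3\le1+\chi$ and $4\beta\le\chi$.

Consequently $1\le t_1=O(\log(2d/\delta))$. At time $t_1-1$, the gradient has norm at least $ca_*$. Moreover $f(\lambda^0)\le\beta^2/2$, and $\sum_{t<t_1}\|\zeta^t\|^2\le\beta^2\sum_{t<t_1}a_t^{2/3}\le C\beta^2$. Summing (4.7), we find a constant $c_3>0$, independent of $\beta$, such that $f(\lambda^{t_1})\le-2c_3$ for all small $\beta$.

*Linear convergence.* By (2.2) and the first fact, the set $\Omega=\{f\le-c_3\}$ lies in an annulus $1/K\le\|\lambda\|\le K$, with $K$ independent of $\beta$. Put $E_t=f(\lambda^t)-f(\mu)$. If $\lambda^t\in\Omega$, then (2.2) and Lemma 4.2 give
$$\tfrac12\|\nabla f(\lambda^t)\|^2\le E_t\le\tfrac12\min_\pm\|\lambda^t\pm\mu\|^2\le C\|\nabla f(\lambda^t)\|^2.\tag{4.8}$$
So (4.7) yields $E_{t+1}\le(1-c)E_t+C\beta^2\epsilon^2$. Since $f(\mu)\le-2c_3$, this keeps the iterates in $\Omega$ when $\beta$ is small. After $O(\log(2/\epsilon))$ further steps, and from then until time $T$, we have $E_t\le C\beta^2\epsilon^2$. By (4.8), the error is at most $\epsilon$ for small $\beta$. □

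## 5 Off-Center Boxes

**Theorem 5.1.** *Fix an even $d\ge2$ and $L\in(0,\infty)$. Let $\mu=(M,\dots,M)$ and $S=\mu+[-L,L]^d$. For all large $M$ there is $\xi=O(1)$ with the following property. For each $\sigma\in\{\pm1\}^d$ with $\sum_k\sigma_k=0$, the point $\lambda=(M+\xi)\sigma$ satisfies $\nabla f(\lambda)=0$ and $\nabla^2f(\lambda)\succ0$. These $\binom d{d/2}$ points are orthogonal to $\mu$. Each attracts an open set under Truncated EM, and under Gradient-Truncated EM with a small enough step.*

*Proof.* Let $\nu,\Lambda,m$ be the objects of Section 2.1 for the interval $[-L,L]$. Let $(z,x)\in\{\pm1\}\times S$ have density proportional to $e^{z\lambda^Tx-\|x\|^2/2}$. Then $\nabla F(\lambda)$ and $\nabla^2F(\lambda)$ are the mean and covariance of $zx$.

Take $\lambda=(M+\xi)\sigma$. Given $z$, the coordinates of $x-\mu$ are independent. Their law is $\nu^\xi$ where $z\sigma_k=1$, and $\nu^{-2M-\xi}$ elsewhere. Since $\sigma$ is balanced, $z$ is uniform. Hence
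$$\nabla F=\tfrac12\big(m(\xi)+m(2M+\xi)\big)\sigma,\qquad\nabla^2F\succeq\tfrac12\Lambda''(\xi)I+\bar x\bar x^T,$$
where $\bar x=\frac12(\mathbb E[x\mid z=1]+\mathbb E[x\mid z=-1])\in S$.

The law of the data is invariant under permutations of coordinates. So $\nabla G(\lambda)$ is fixed by the permutations that fix $\sigma$, and negated by those that negate $\sigma$. It is therefore parallel to $\sigma$. With $U=\sigma^T(x-\mu)$,
$$\nabla f(\lambda)=\Big(\tfrac12\big(m(\xi)+m(2M+\xi)\big)-\tfrac1d\,\mathbb E_{\mu,S}\big[U\tanh((M+\xi)U)\big]\Big)\sigma.$$
As $M\to\infty$, the data law of $x-\mu$ converges in total variation to $\nu^{\otimes d}$. The coefficient of $\sigma$ thus tends to $\frac12(m(\xi)+L)-\mathbb E|U|/d$. Since $0<\mathbb E|U|<dL$, this limit takes both signs as $\xi$ varies. So for large $M$ the coefficient has a zero $\xi$ in a fixed compact interval. By symmetry, the same $\xi$ works for every $\sigma$.

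At this zero, $\rho=\mathbb E_{\mu,S}\operatorname{sech}^2((M+\xi)U)$ tends to $0$ as $M\to\infty$. Every $x\in S$ satisfies $xx^T\preceq2\bar x\bar x^T+8dL^2I$. Therefore, for large $M$,
$$\nabla^2f(\lambda)\succeq\big(\tfrac12\Lambda''(\xi)-8dL^2\rho\big)I+(1-2\rho)\bar x\bar x^T\succ0.$$
The Jacobian $(\nabla^2F)^{-1}\nabla^2G$ then has all its eigenvalues in $(0,1)$, and so does $I-\eta\nabla^2f$ for small $\eta$. □

In this example $\alpha$ is close to $\frac12$ when $L$ is large. The set $S\cup(-S)$ has the same likelihood and twice the mass. So central symmetry does not suffice for Theorem 4.1, even when almost no data are lost.

## 6 Conclusion

For centered boxes, truncation creates no new fixed points in any dimension. At constant separation and with widths bounded below, Gradient-Truncated EM needs logarithmically many iterations and nearly linearly many samples, however small the measure of the box. Off-center boxes can trap both algorithms. It remains open to make the dependence on $\ell$ and $B$ explicit, and to decide whether a centrally symmetric convex set can produce a spurious local maximum. The latter question includes centered boxes under correlated covariances.
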